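# A Short Proof of the Performance Guarantee for Constrained Neural Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural decision rule for constrained contextual stochastic optimization can be trained on an entropy-regularized augmented Lagrangian and then projected onto the feasible set. Liu et al. [2025] state an out-of-sample guarantee for this procedure in the mean-field regime. We give an elementary proof of that guarantee, with one necessary correction. A single inequality at the optimal multiplier controls the training cost, the constraint violation and the relative entropy of the trained network. Sampling finitely many of its neurons then gives generalization, without Rademacher complexity. The correction concerns the regularization bias, which is false as originally stated. We replace it with an explicit bound and show by example that the added terms cannot be dropped. When the optimal primal and dual networks have relative entropy of the order of the parameter dimension, the original rate is recovered exactly.

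## 1 Introduction

In contextual stochastic optimization, a decision maker observes a context and then acts, before an uncertain outcome is revealed. One way to use historical data is to fit a decision rule that maps contexts directly to actions [Ban and Rudin, 2019]. Neural networks give flexible rules, but their outputs need not satisfy the constraints of the problem.

Liu et al. [2025] address this by training a primal and a dual network on an augmented Lagrangian at temperature $\tau$, and then projecting the primal output. Their main guarantee (their Section C.5) states that, with probability $1-\delta$, the projected rule $\hat f$ satisfies

$$
R(\hat f)-R(f_\star)\le \mathcal O\Big(\sqrt{\tfrac{d_{\mathcal Y}}{\tau M}}\Big)+\mathcal O\Big(\sqrt{\tfrac{\log(1/\delta)}{M}}\Big)+\mathcal O\big(\sqrt{\epsilon+2d\tau}\big). \tag{1}
$$

Here $R$ is the expected cost, $f_\star$ the optimal rule, $M$ the sample size and $\epsilon$ the optimization error. A decision has dimension $d_{\mathcal Y}$, and a neuron has $d$ parameters.

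Their argument bounds four separate errors. Its statistical part uses an offset Rademacher complexity, the vector contraction inequality of Maurer [2016], McDiarmid's inequality and an entropy estimate of Lu [2023]. Its deterministic part uses a second-order expansion in the temperature and a sequence of projections onto individual constraints.

In this paper we replace these steps with two observations. First, at the optimal multiplier the regularized gap is a sum of three nonnegative terms, so one upper bound controls all three. Second, the last term of (1) leaves room to replace the trained network by finitely many sampled neurons. Hoeffding's lemma and a change of measure then suffice.

We do not prove (1) verbatim for every instance, because it is false in that generality (Proposition 3). Theorem 1 proves it under the original assumptions with $2d$ replaced by $K+1$, where $K$ is an explicit measure of the size of the optimal networks. If their relative entropies are $\mathcal O(d)$, this is exactly (1). If only their second moments are $\mathcal O(d)$, the term $d\tau$ acquires a factor $\log(1/\tau)$, and that factor is necessary.

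## 2 Model Setup

### 2.1 Contextual Stochastic Optimization

Let the context and outcome $(X,Z)$ have law $\mathcal D$. Write $\mathbb E_{\mathcal D}$ for expectation and $\hat{\mathbb E}$ for the average over $M$ independent samples. A rule $f$ has population and empirical costs

$$
R(f)=\mathbb E_{\mathcal D}\,\Psi(f(X),Z),\qquad \hat R(f)=\hat{\mathbb E}\,\Psi(f(X),Z).
$$

Decisions must lie in $\mathcal Y=\{y\in\mathbb R^{d_{\mathcal Y}}:Ay=b,\ g(y)\le0\}$, where $g$ has $d_\le$ convex components. Let $\Pi$ be the projection onto $\mathcal Y$. Vector norms are Euclidean, and all maps are measurable.

### 2.2 Augmented Lagrangian

Put $c(y)=(Ay-b,\,g(y))$, and let $\mathcal S=\{0\}\times\mathbb R_+^{d_\le}$ be the cone of slacks. For a penalty $\lambda>0$ and a multiplier function $\Lambda$, define

$$
L(f,\Lambda)=\hat R(f)+\hat{\mathbb E}\min_{r\in c(f(X))+\mathcal S}\Big\{\Lambda(X)^{\mathsf T}r+\frac\lambda2\|r\|^2\Big\}. \tag{2}
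$$

The $j$th inequality contributes $\frac\lambda2\big([\Lambda_j/\lambda+g_j]_+^2-\Lambda_j^2/\lambda^2\big)$ to the minimum, so this is objective (3) of Liu et al. [2025]. If $f$ is feasible at the sample points, we may take $r=0$, which gives

$$
L(f,\Lambda)\le\hat R(f)\quad\text{for every }\Lambda. \tag{3}
$$

### 2.3 Neural Network Parameterization

In the mean-field regime, probability measures $\mu,\nu$ on $\mathbb R^d$ define the networks

$$
f_\mu(x)=\mathbb E_{\theta\sim\mu}\,\phi_1(x;\theta),\qquad \Lambda_\nu(x)=\mathbb E_{\omega\sim\nu}\,\phi_2(x;\omega).
$$

Let $\mathcal F$ be the class of all $f_\mu$. Let $\gamma$ be the standard Gaussian, and abbreviate $\mathsf{KL}(\mu)=\mathsf{KL}(\mu\|\gamma)$. For $\tau>0$, the regularized primal objective and its optimality gap are

$$
P(\mu)=\sup_\nu\big\{L(f_\mu,\Lambda_\nu)-\tau\mathsf{KL}(\nu)\big\}+\tau\mathsf{KL}(\mu),\qquad L_1(\mu)=P(\mu)-\inf P.
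$$

As in the original guarantee, training is assumed to return a measure $\bar\mu$ with $L_1(\bar\mu)\le\epsilon$. We set $\bar f=f_{\bar\mu}$ and $\hat f=\Pi\bar f$. The benchmark $f_\star$ may be any fixed rule in $\mathcal F$ that has finite cost and is almost surely feasible. In particular, it may be the population optimum.

## 3 Performance Guarantees

We first write the assumptions of Liu et al. [2025] in explicit form.

**Assumption 1** (Realizability)**.** Almost surely, the empirical constrained problem has an optimal rule $f_{\mu_\star}$ and a Lagrange multiplier $\Lambda_\star=\Lambda_{\nu_\star}$. That is, at the sample points $f_{\mu_\star}$ is feasible and the inequality components of $\Lambda_\star$ are nonnegative, and

$$
\hat p:=\hat R(f_{\mu_\star})\le\hat R(f)+\hat{\mathbb E}\big[\Lambda_\star(X)^{\mathsf T}c(f(X))\big]\quad\text{for all }f\in\mathcal F. \tag{4}
$$

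**Assumption 2** (Bounded neurons)**.** The map $\phi_1$ takes values in $Q=[-C_0,C_0]^{d_{\mathcal Y}}$, and $\|\phi_2\|\le B$.

We call the neurons *smooth* if, in addition, they have continuous second derivatives in the parameter, of Frobenius norm at most $C_2$. Both boundedness and smoothness are part of Assumption 3 of Liu et al. [2025].

**Assumption 3** (Regularity)**.** Each $\Psi(\cdot,z)$ is convex and $\ell$-Lipschitz, and $g$ is Lipschitz. The KKT conditions of the projection are non-degenerate with modulus $m>0$. That is, for each $y\in Q$ there is a multiplier $v=(v_=,v_1,\dots,v_{d_\le})$ with

$$
y-\Pi y=A^{\mathsf T}v_=+\sum_jv_j\nabla g_j(\Pi y),\quad v_j\ge0,\quad v_jg_j(\Pi y)=0,\quad m\|v\|\le\|y-\Pi y\|. \tag{5}
$$

Subgradients are allowed in (5). The condition holds when the Jacobian of the active constraints has full row rank and singular values at least $m$. This is how we read the invertibility condition in the original paper.

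Define the excess cost of a projected decision, and its generalization error, by

$$
h(y;x,z)=\Psi(\Pi y,z)-\Psi(f_\star(x),z),\qquad \Delta(f)=(\mathbb E_{\mathcal D}-\hat{\mathbb E})\,h(f(X);X,Z).
$$

The map $\Pi$ is nonexpansive and fixes $f_\star(x)\in Q$ almost surely. Hence $h$ is $\ell$-Lipschitz in $y$, and $|h|\le H_0:=2\ell C_0\sqrt{d_{\mathcal Y}}$ for $y\in Q$. Fix any constant $H\in(0,H_0]$ that bounds $|h|$ there. The suboptimality splits into two terms:

$$
R(\hat f)-R(f_\star)=\Delta(\bar f)+\big(\hat R(\hat f)-\hat R(f_\star)\big). \tag{6}
$$

We bound them in turn. All proofs are in Appendix B.

### 3.1 Generalization Error Bound

Drawing $k$ neurons from $\mu$ approximates $f_\mu$ to order $1/\sqrt k$, and the draw has relative entropy $k\,\mathsf{KL}(\mu)$. This leads to the following bound.

**Proposition 1.** *Fix $t>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\mu$ and all integers $k\ge1$,*

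$$
\Delta(f_\mu)\le\frac{H_0}{\sqrt k}+\frac{k(\mathsf{KL}(\mu)+1)+\log(1/\delta)}{t}+\frac{tH^2}{2M}.
$$

### 3.2 Regularization Bias

The bias depends on how far the optimal networks are from the Gaussian prior. Let $K$ be either of

$$
\begin{aligned}
K_{\rm ent}&=\mathsf{KL}(\mu_\star)+\mathsf{KL}(\nu_\star),\\
K_{\rm mom}&=\tfrac12\mathbb E_{\mu_\star}\|\theta\|^2+\tfrac12\mathbb E_{\nu_\star}\|\omega\|^2+d\log(1/\tau)+\kappa C_2d.
\end{aligned} \tag{7}
$$

The second choice is allowed when the neurons are smooth and $\tau\le1$. It covers optimal networks of finite width, for which $K_{\rm ent}=\infty$. Here $\kappa$ is a Lipschitz constant of $L$ in each network, with respect to the supremum norm. It can be chosen independently of the sample, because the networks are bounded and the integrand of (2) is Lipschitz on bounded sets, uniformly in $z$.

**Lemma 1.** *For every $\mu$,*

$$
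L(f_\mu,\Lambda_\star)-\hat p+\tau\mathsf{KL}(\mu)\le L_1(\mu)+\tau K. \tag{8}
$$

### 3.3 Projection Error Bound

Set $\eta=\epsilon+(K+1)\tau$. Expanding the left side of (8) gives all the deterministic estimates we need.

**Proposition 2.** *Almost surely, every $\bar\mu$ with $L_1(\bar\mu)\le\epsilon$ satisfies*

$$
\mathsf{KL}(\bar\mu)+1\le\frac\eta\tau,\qquad \hat R(\hat f)-\hat R(f_\star)\le\eta+\Big(B+\frac\ell m\Big)\sqrt{\frac{2\eta}\lambda}.
$$

### 3.4 Adding All Together

We apply Proposition 1 with $k$ of order $1/\eta$. The sampling error is then of order $\sqrt\eta$, which the projection already costs. The entropy $k\,\mathsf{KL}(\bar\mu)$ is at most of order $1/\tau$, since $\eta$ cancels.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix $\tau>0$ and $\delta\in(0,1)$, and take $K$ as in (7). With probability at least $1-\delta$, for every $\epsilon\ge0$ and every $\bar\mu$ with $L_1(\bar\mu)\le\epsilon$,*

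$$
R(\hat f)-R(f_\star)\le4\ell C_0\sqrt{\frac{d_{\mathcal Y}}{\tau M}}+H\sqrt{\frac{2\log(1/\delta)}M}+C\sqrt{\epsilon+(K+1)\tau},
$$

*where $C=1+H+(B+\ell/m)\sqrt{2/\lambda}$. In particular, (1) holds whenever $K_{\rm ent}=\mathcal O(d)$.*

The number $K$ may depend on the sample, and no bound on it is needed in advance. The range $H$ of the cost is treated as a constant, as it is in the second term of (1).

The proof uses $K$ only through (8). For comparison, let $L_1^0$ be the gap $L_1$ without regularization. The proof of Lemma 1 in Liu et al. [2025] concludes that

$$
L_1^0(\mu)+\tau\mathsf{KL}(\mu)\le L_1(\mu)+2d\tau\log(2\pi). \tag{9}
$$

By (3), $L_1^0(\mu)\ge L(f_\mu,\Lambda_\star)-\hat p$, so (9) implies (8) with $K=2d\log(2\pi)$. Our argument therefore also gives (1) on every instance where (9) is true.

### 3.5 Necessity of the Correction

Neither the logarithm nor the dependence on the weights in $K_{\rm mom}$ can be removed.

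**Proposition 3.** *There are instances with $d=1$, $d_{\mathcal Y}=2$ and the following properties. They satisfy Assumptions 1–3, and their neurons have bounded derivatives up to order four.*

1. *For one fixed instance with $\mu_\star=\nu_\star=\delta_0$, there is a sequence $\tau\to0$ along which, for every sample and every $\bar\mu$ with $L_1(\bar\mu)\le\tau$,*
$$
R(\hat f)-R(f_\star)\ge\tfrac1{40}\sqrt{\tau\log(1/\tau)}.
$$
2. *For each $T\ge12$ there is an instance with $\mu_\star=\delta_T$, $\nu_\star=\delta_0$ and regularity constants independent of $T$. At $\tau=32/T^2$, every $\bar\mu$ with $L_1(\bar\mu)\le\tau$ has $R(\hat f)-R(f_\star)\ge1/2$.*

For $\epsilon=\tau$, $M\ge\tau^{-2}$ and fixed $\delta$, the right side of (1) is $\mathcal O(\sqrt\tau)$. Part 1 thus refutes (1), and hence (9), even if the hidden constants may depend on the instance. On the same instance and for the same parameters, Theorem 1 with $K=K_{\rm mom}$ is tight up to a constant.

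## 4 Conclusion

The out-of-sample guarantee for projected neural decision rules follows from one comparison with the optimal primal–dual pair and one sampling step. The same comparison supplies the corrected bias term. Like the original guarantee, the result takes the optimization accuracy $\epsilon$ as given. Bounding $K$ for specific architectures and data distributions remains a separate question.

## A Related Literature

**Generalization of Averaged Predictors.** Approximating a mixture by sampling its components is Maurey's method, which Barron [1993] applied to neural networks. Schapire et al. [1998] used such sampling to prove margin bounds. Langford et al. [2001] combined it with the PAC-Bayesian method of McAllester [1999] on product measures, and Proposition 1 adapts their argument to vector outputs and Lipschitz costs. What is new here is that this method already gives the rate in (1), because the same $\eta$ controls both the entropy and the projection error.

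Rademacher bounds for mean-field networks [Chen et al., 2020, Nitanda et al., 2021] are sharper than Proposition 1 on a fixed entropy ball. Aminian et al. [2023] obtain faster expected rates for exact regularized minimizers. In their Appendix E, Liu et al. [2025] apply a fixed-ball bound to a ball whose center depends on the sample. This puts an extra factor $\sqrt\epsilon$ in their generalization term. That factor is absent from their stated guarantee (1), and we do not claim it.

**Entropic Bias.** For unconstrained regression with squared loss, analogues of both choices in (7) appear in Tzen and Raginsky [2020, Theorem 1]. Their Gaussian smoothing argument, which we borrow, follows Mei et al. [2018]. Lascu et al. [2023] use mollification in entropic minimax problems.

**Learning under Constraints.** Evaluating an augmented Lagrangian at an optimal multiplier to control cost and infeasibility is a classical technique; see Rockafellar [1973] and Xu [2017]. Statistical guarantees for pointwise constraints are developed through duality by Chamon and Ribeiro [2020] and Boero et al. [2026].

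## B Omitted Proofs

We use two standard inequalities. Hoeffding's lemma [Hoeffding, 1963] states that a random variable with $|\xi|\le H$ satisfies $\mathbb E\,e^{s(\mathbb E\xi-\xi)}\le e^{s^2H^2/2}$ for all real $s$. The Donsker–Varadhan inequality, a consequence of Jensen's inequality, states that for probability measures $\pi,\pi_0$ and a bounded function $F$,

$$
\mathbb E_\pi F\le\mathsf{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^F. \tag{10}
$$

### B.1 Proofs for Section 3.1

*Proof of Proposition 1.* For $\Theta=(\theta_1,\dots,\theta_k)$, let $f_\Theta=\frac1k\sum_i\phi_1(\cdot\,;\theta_i)$. For fixed $\Theta$, Hoeffding's lemma and independence show that $e^{t\Delta(f_\Theta)}$ has mean at most $e^{t^2H^2/(2M)}$ over the sample. By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_{k\ge1}2^{-k}\,\mathbb E_{\Theta\sim\gamma^{\otimes k}}\,e^{t\Delta(f_\Theta)}\le\delta^{-1}e^{t^2H^2/(2M)}.
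$$

On this event, apply (10) with $\pi=\mu^{\otimes k}$ and $\pi_0=\gamma^{\otimes k}$. For all $\mu$ and $k$,

$$
t\,\mathbb E_{\Theta\sim\mu^{\otimes k}}\Delta(f_\Theta)\le k\,\mathsf{KL}(\mu)+k\log2+\log\frac1\delta+\frac{t^2H^2}{2M}.
$$

Under $\mu^{\otimes k}$, the vector $f_\Theta(x)$ has mean $f_\mu(x)$, and each coordinate has variance at most $C_0^2/k$. Thus $\mathbb E_\Theta\|f_\Theta(x)-f_\mu(x)\|\le C_0\sqrt{d_{\mathcal Y}/k}$ for every $x$. Since $h$ is $\ell$-Lipschitz,

$$
\Delta(f_\mu)\le\mathbb E_\Theta\Delta(f_\Theta)+2\ell C_0\sqrt{d_{\mathcal Y}/k}.
$$

The last two displays and $\log2<1$ give the claim. □

### B.2 Proofs for Section 3.2

*Proof of Lemma 1.* We may assume that $K$ and $\mathsf{KL}(\mu)$ are finite. Choosing $\nu=\nu_\star$ in the definition of $P(\mu)$, and applying (3) to $f_{\mu_\star}$, gives respectively

$$
\begin{aligned}
P(\mu)&\ge L(f_\mu,\Lambda_\star)+\tau\mathsf{KL}(\mu)-\tau\mathsf{KL}(\nu_\star),\\
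\inf P&\le P(\mu_\star)\le\hat p+\tau\mathsf{KL}(\mu_\star).
\end{aligned} \tag{11}
$$

Subtracting proves (8) for $K_{\rm ent}$.

For $K_{\rm mom}$, make the same two comparisons with $\nu'=\nu_\star*\mathcal N(0,\tau I)$ and $\mu'=\mu_\star*\mathcal N(0,\tau I)$. The added noise has mean zero and second moment $d\tau$. By Taylor's formula, each network therefore moves by at most $C_2d\tau/2$ in supremum norm. So the bounds on $P(\mu)$ and $\inf P$ in (11) hold with $\mathsf{KL}(\nu')$ and $\mathsf{KL}(\mu')$, up to an error $\kappa C_2d\tau/2$ each. By convexity of relative entropy and $\tau\le1$,

$$
\mathsf{KL}(\mu')\le\mathbb E_{\theta\sim\mu_\star}\mathsf{KL}\big(\mathcal N(\theta,\tau I)\big)\le\tfrac12\mathbb E_{\mu_\star}\|\theta\|^2+\tfrac d2\log(1/\tau),
$$

and likewise for $\nu'$. Subtracting again proves (8). □

### B.3 Proofs for Section 3.3

*Proof of Proposition 2.* Let $r=r(X)$ attain the minimum in (2) for $(\bar f,\Lambda_\star)$. Lemma 1 gives

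$$
\underbrace{\hat R(\bar f)+\hat{\mathbb E}[\Lambda_\star^{\mathsf T}r]-\hat p}_{G}\;+\;\frac\lambda2\hat{\mathbb E}\|r\|^2\;+\;\tau\big(\mathsf{KL}(\bar\mu)+1\big)\le\eta. \tag{12}
$$

Since $r-c(\bar f)\in\mathcal S$, we have $\Lambda_\star^{\mathsf T}r\ge\Lambda_\star^{\mathsf T}c(\bar f)$, so $G\ge0$ by (4). All three terms in (12) are thus nonnegative, and each is at most $\eta$. The third gives the entropy bound.

At a sample point, put $y=\bar f(X)$ and take the inner product of the identity in (5) with $y-\Pi y$. Convexity of $g$ and complementary slackness give

$$
\|y-\Pi y\|^2\le v^{\mathsf T}c(y)\le v^{\mathsf T}r\le\|y-\Pi y\|\,\|r\|/m.
$$

Hence $\|\bar f-\hat f\|\le\|r\|/m$ at the sample points. By Cauchy–Schwarz,

$$
\hat R(\hat f)-\hat p\le G+\Big(B+\frac\ell m\Big)\hat{\mathbb E}\|r\|\le\eta+\Big(B+\frac\ell m\Big)\sqrt{\frac{2\eta}\lambda}.
$$

Finally, $f_\star$ is almost surely feasible at the sample points, so (4) gives $\hat p\le\hat R(f_\star)$. □

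### B.4 Proofs for Section 3.4

*Proof of Theorem 1.* Put $q=H_0^2/H^2\ge1$ and $\Gamma=2q/\tau+\log(1/\delta)$. Work on the event of Proposition 1 for $t=\sqrt{2M\Gamma}/H$, a value that does not depend on the sample.

If $\eta\ge1$, the suboptimality is at most $H\le C\sqrt\eta$, and we are done. Otherwise take $k=\lceil q/\eta\rceil\le2q/\eta$. Proposition 2 gives $k(\mathsf{KL}(\bar\mu)+1)\le2q/\tau$, so

$$
\Delta(\bar f)\le H\sqrt\eta+H\sqrt{\frac{2\Gamma}M}\le H\sqrt\eta+\frac{2H_0}{\sqrt{\tau M}}+H\sqrt{\frac{2\log(1/\delta)}M}.
$$

Insert this and the cost bound of Proposition 2 into (6), and use $\eta\le\sqrt\eta$. □

### B.5 Proofs for Section 3.5

*Proof of Proposition 3.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. For a bounded function $u\ge0$ chosen below, let

$$
\mathcal Y=\{y\in\mathbb R^2:y_1=0\},\quad \Psi(y,z)=|y_1-y_2|,\quad \phi_1=(u(\theta),u(\theta)),\quad \phi_2=-\chi(\omega),\quad \lambda=2.
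$$

Nothing depends on the data. If $u(\theta_0)=0$, then $\mu_\star=\delta_{\theta_0}$ and $\nu_\star=\delta_0$ represent the optimal rule $0$ and its multiplier $0$. Condition (5) holds with $m=1$.

Write $s=\mathbb E_\mu u$. Then $\Pi f_\mu=(0,s)$ has suboptimality $s$, and $L(f_\mu,\Lambda_\nu)=s^2-s\,\mathbb E_\nu\chi$.

For $0<\rho\le1$ we have $\rho/e\le\gamma([-\rho,\rho])\le\rho$. So the Gaussian conditioned on $[-\rho,\rho]$, denoted $\gamma_\rho$, has $\mathsf{KL}(\gamma_\rho)\le1+\log(1/\rho)$. Taking $\nu=\gamma_1$ for the lower bound, we obtain

$$
s^2+\tau\mathsf{KL}(\mu)-\tau\le P(\mu)\le s^2+\tau\mathsf{KL}(\mu). \tag{13}
$$

Suppose that, for some $n\ge18$, $a>0$ and interval $I$,

$$
\inf P\le\tau(n/4+1),\qquad \gamma(I)\le2e^{-n},\qquad u\ge a\text{ outside }I. \tag{14}
$$

If $L_1(\bar\mu)\le\tau$, then (13) gives $\mathsf{KL}(\bar\mu)\le n/4+3$. Applying (10) to $F=n\mathbf 1_I$ yields

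$$
n\,\bar\mu(I)\le n/4+3+\log3\le n/2.
$$

The suboptimality $\mathbb E_{\bar\mu}u$ is therefore at least $a/2$. It remains to arrange (14).

*Part 1.* Let $\rho_i=\exp(-8^i)$ and

$$
u(\theta)=\sum_{i\ge1}\rho_i^5\,\chi(\theta/\rho_i).
$$

Then $u(0)=0$. Since $\sum_i\rho_i<\infty$, the series and its first four derivatives converge uniformly and are bounded. For $j\ge2$, take

$$
n=8^j,\qquad a=\rho_j^5,\qquad \tau=32a^2/n,\qquad I=[-2\rho_j,2\rho_j].
$$

The last two conditions in (14) are immediate. On $[-\rho_{j-1},\rho_{j-1}]$ the terms with $i<j$ vanish, so $u\le2a$ there. Using $\mu=\gamma_{\rho_{j-1}}$ in (13) gives

$$
\inf P\le4a^2+\tau(n/8+1)=\tau(n/4+1).
$$

Finally, $\log(1/\tau)=10n+\log(n/32)\le11n$. Hence

$$
a/2=\sqrt{\tau n/128}\ge\tfrac1{40}\sqrt{\tau\log(1/\tau)},
$$

and $\tau\to0$ as $j\to\infty$.

*Part 2.* Take $u(\theta)=\chi(\theta-T)$, $n=T^2/8$, $a=1$ and $I=[T-2,T+2]$. Then $\inf P\le P(\gamma)\le1=\tau n/4$. The Gaussian tail bound gives $\gamma(I)\le\gamma([T/2,\infty))\le e^{-n}$, so (14) holds. □
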